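# Characterizing Differential Privacy Schemes That Only Sample and Compare

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision procedures of Barthe et al. for privacy and accuracy apply to programs that never assign a real variable inside a while loop. We study finite programs that may sample Laplace or Gaussian noise inside loops, but can only copy and compare their samples. They read an array of reals of any length, as often as they like, and write a word of the same length.

We determine exactly which output distributions the almost surely terminating programs of this kind have. They are the distributions that are computable, have a regular language as their support, and obey an explicit lower bound on non-zero probabilities. Seven real variables always suffice. Consequently, every computable pure differentially private mechanism with a fixed number of real inputs and finitely many outputs can be implemented, with no error, by comparing Laplace samples. The same holds for zero-concentrated privacy and Gaussian samples.

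It also follows that a property of the output distribution is decidable for these programs if and only if it is a decidable property of the support. Moreover, no algorithm can distinguish an exact implementation of the Laplace threshold test from a private program that has no non-trivial accuracy guarantee. The programs we construct are not efficient. They run on unavoidably faulty counters, and they calculate and cancel the effect of their own faults.

## 1 Introduction

A differentially private algorithm [Dwork et al. 2006] has two obligations. Its output distribution must change little between adjacent inputs, and its output must usually be close to the correct answer. Barthe et al. [2021] gave the second obligation a general definition, $(\alpha,\beta,\gamma)$-accuracy. They proved it decidable for their language DiPWhile+, assuming Schanuel's conjecture and certain definability conditions.

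Their procedure, like the one for privacy in Barthe et al. [2020], forgets the values of samples and remembers how they compared. This gives a finite Markov chain because of a restriction called Bounded Assignments, which forbids assigning real variables inside while loops. They propose extending their results to unboundedly many inputs and outputs, and to Gaussian noise. A program with unboundedly many inputs has to sample inside loops, and this raises two questions.

- *What can such programs compute?* Languages for private algorithms are usually justified by lists of examples. One would like to know which mechanisms they express and which they miss.
- *What can be decided about them?* Arithmetic inside loops provides counters, and hence undecidability. But algorithms such as AboveThreshold and Sparse perform no arithmetic on their samples. Their order abstraction remains finite, and privacy is decidable for a class of one-pass automata of this kind [Chadha et al. 2021].

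This paper answers both questions for programs that sample, copy and compare. We call them *comparison programs*, and we consider those that terminate almost surely.

### Technical contributions

**An exact characterization.** Consider a mechanism that maps $x\in\mathbb R^m$ to a random word of length $m$, for every $m\ge1$ and $\epsilon>0$. We show that it is the output distribution of a single comparison program if and only if it is computable, its support is a regular language, and each word of length $m$ in the support has probability at least
$$\exp\Big(-C\Big(m\ln(m+1)+m\epsilon^\kappa+\sum_i|\epsilon x_i|^\kappa\Big)\Big)$$
for some constant $C$ (Theorem 1). Here $\kappa=1$ for Laplace noise and $\kappa=2$ for Gaussian noise. The program needs seven real variables, whatever the mechanism and the input length.

**Completeness for privacy.** The two lower bounds have the same form as the group privacy inequalities for pure and zero-concentrated privacy. For a fixed number of inputs and a finite output set, Laplace comparisons therefore implement every computable pure private mechanism, and Gaussian comparisons every computable zero-concentrated one (Corollary 2).

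**Deciding accuracy.** The support of a comparison program can be computed, and we show that nothing else about its output distribution can be decided (Theorem 5). For accuracy, even the widest possible gap is undecidable, and this is so for programs that are guaranteed to be private (Theorem 6).

The difficulty lies in exactness. A comparison program cannot hold a reliable unbounded counter, because every finite path of its finite abstraction has positive probability. A simulation with small additive error does not help, since pure privacy and accuracy bounds such as $e^{-\alpha\epsilon}$ constrain arbitrarily small probabilities. We use the recursion theorem to let the program compute the bias caused by its own faults and compensate for it. The compensation suffers faults too. We bound how far a fault can move the computation, and this makes the successive corrections well defined and convergent.

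None of our results depends on Schanuel's conjecture.

## 2 Comparison Programs

We start with an algorithm that motivates the model.

**Example 1.** AboveThreshold samples a noisy threshold. It then samples a noisy version of each query answer in turn, and reports whether that sample exceeds the threshold, until one does. It needs two real variables, however many queries there are, and it only compares them. If we pad its output with blanks, it writes one letter per query.

*Notation.* We fix one of two noise families. Either $\xi$ has density $\frac12e^{-|t|}$ and $\kappa=1$, or $\xi$ is a standard Gaussian and $\kappa=2$. The distribution of $\mu+\xi/b$ is written $\mathsf{Noise}(b,\mu)$. The output alphabet $\Gamma$ is finite, and $L_m=L\cap\Gamma^m$ for a language $L$. We write $\|\cdot\|$ for the maximum norm. For $x\in\mathbb R^m$, let
$$\mathrm{cost}(\epsilon,x)=m\ln(m+1)+m\epsilon^\kappa+\sum_{i=1}^m|\epsilon x_i|^\kappa .$$

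**Definition 1.** A *comparison program* has finitely many control states and finitely many real variables. It is run with a parameter $\epsilon>0$ on an input $x\in\mathbb R^m$, where $m\ge1$. It has an index $i$, initially $1$. Its instructions are the following.

- *Sampling:* $r\gets\mathsf{Noise}(a\epsilon,q)$ and $r\gets\mathsf{Noise}(a\epsilon,x_i)$, for rationals $a>0$ and $q$.
- *Copying and comparison:* $r\gets r'$, and branching on $r<r'$.
- *Indexing:* $i\gets1$, $i\gets\min(i+1,m)$, and branching on $i+c=m$ for a constant $c\in\mathbb N$.
- *Output:* $\mathsf{emit}\ b$, for $b\in\Gamma$. This appends $b$ to the output. It then halts if $i=m$, and increments $i$ otherwise.

The control states are divided into two phases. The program passes once from the first phase to the second, which resets $i$ to $1$. Assignments to $i$ occur only in the first phase, and $\mathsf{emit}$ only in the second. Real variables are assigned before they are read. The program is *terminating* if it halts with probability $1$ for all $m$, $\epsilon$ and $x$.

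Variables over finite domains can be kept in the control state, and we use them freely.

**Definition 2.** A *mechanism* $M$ assigns to every $m\ge1$, $\epsilon>0$ and $x\in\mathbb R^m$ a probability distribution $M(\epsilon,x)$ on $\Gamma^m$. The probability of $w$ is written $M_w(\epsilon,x)$. The *support* of $M$ is the set of words that have positive probability for some $\epsilon$ and $x$. We say that $M$ is *implementable* if it is the output distribution of a terminating comparison program.

We use the standard notion of a computable real function [Weihrauch 2000], in the following form. For each $m$, let $D_m\subseteq\mathbb R^{m+1}$ be a product of open intervals, and let $G$ map $D_m$ to $\mathbb R^{\Gamma^m}$. A *description* of $G$ is a list of tuples $(m,B,g,\delta)$, where $B\subseteq D_m$ is a compact rational box, $g$ is a rational vector and $\delta>0$ is rational, such that:

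- $\|G(z)-g\|\le\delta$ for all $z\in B$;
- every $z\in D_m$ lies in the interior of $B$ for tuples with arbitrarily small $\delta$.

The function $G$ is *computable* if a Turing machine enumerates a description of it. Computable functions are continuous, and they are effectively closed under arithmetic and composition.

We can now state the main result.

**Theorem 1.** *For either noise family, the following are equivalent for a mechanism $M$.*

*(a) $M$ is implementable.*

*(b) $M$ is computable, and there are a regular language $L$ and a positive integer $C$ such that, for all $m\ge1$, $\epsilon>0$, $x\in\mathbb R^m$ and $w\in\Gamma^m$,*
$$M_w(\epsilon,x)=0\ \text{ if }w\notin L,\qquad M_w(\epsilon,x)\ge e^{-C\,\mathrm{cost}(\epsilon,x)}\ \text{ if }w\in L. \tag{1}$$

*(c) $M$ is the output distribution of a terminating comparison program with seven real variables.*

*An automaton for the support can be computed from a program as in (a). A program as in (c) can be computed from $C$, an automaton for $L$, and a machine that enumerates a description of $M$.*

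Clearly (c) implies (a). Appendix A shows that (a) implies (b), and Section 5 shows that (b) implies (c). The term $m\ln(m+1)$ in the cost is needed, since a program can test whether $m$ samples are increasing, an event of probability $1/m!$.

*Fixed lengths.* A mechanism for a single length $m$ with a finite output set is a special case. We pad its output with blanks, and output only blanks at all other lengths. When $m$ is fixed, the index is a finite-domain variable. A Laplace comparison program is then a DiPWhile+ program without real arithmetic, except that it may violate Bounded Assignments.

*Comparison of the two noise families.* The cost for $\kappa=1$ is at most four times the cost for $\kappa=2$. Hence every terminating Laplace program is exactly equivalent to a Gaussian one. The converse fails, because a single Gaussian comparison violates (1) for $\kappa=1$.

## 3 Examples

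Two inputs are *adjacent* if they differ in one coordinate, by at most $1$. Privacy for the usual $\ell_1$ or $\ell_\infty$ adjacency implies privacy for this relation. Every $y\in\mathbb R^m$ is joined to $0$ by at most $m+\|y\|_1$ adjacency steps. Throughout, privacy concerns the output alone and not the running time.

### 3.1 Pure and Concentrated Privacy

A mechanism is $\epsilon_0$-differentially private if probabilities change by a factor of at most $e^{\epsilon_0}$ between adjacent inputs. It is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if, for every $t>1$, the Rényi divergence of order $t$ between its distributions on adjacent inputs is at most $\rho t$.

**Corollary 2.** *Fix $m$. Let $A$ be a computable map from $\mathbb R^m$ to distributions on a finite set. If $A$ is $\epsilon_0$-differentially private for some $\epsilon_0$, then some terminating Laplace comparison program with seven real variables has output distribution exactly $A(\epsilon x)$ for all $\epsilon$ and $x$. In particular, it implements $A$ at $\epsilon=1$. If $A$ is $\rho$-zCDP for some $\rho$, the same holds with Gaussian noise.*

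*Proof.* Let $y=\epsilon x$ and $d=m+\|y\|_1$. In the pure case, $A_v(y)\ge e^{-\epsilon_0d}A_v(0)$ for every output $v$.

In the concentrated case, group privacy bounds the divergence of order $t$ across at most $d$ adjacency steps by $d^2\rho t$ [Bun and Steinke 2016]. Taking $t=2$ gives $A_v(y)\ge e^{-2\rho d^2}A_v(0)^2$.

Both inequalities also hold with $y$ and $0$ exchanged, so the set of possible outputs does not depend on $y$. Since $m$ is fixed, (1) follows. ∎

### 3.2 Inputs of Unbounded Length

For a private mechanism defined at all lengths, only the zero inputs have to be examined.

**Corollary 3.** *Let $M$ be computable and $c\epsilon$-differentially private for all $\epsilon$ and $m$, where $c$ is a constant. Then $M$ is implementable with Laplace noise if and only if there are a regular language $L$ and a constant $C$ for which (1) holds at $x=0$, for all $m$ and $\epsilon$.*

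*Proof.* The numbers $M_w(\epsilon,x)$ and $M_w(\epsilon,0)$ are within a factor $e^{c\epsilon(m+\|x\|_1)}$ of each other. Apply Theorem 1. ∎

For instance, let NoisyMax report the winning index as a word in $0^*10^*$. At $x=0$ each index has probability $1/m$, so one comparison program implements it for all $m$. Corollary 3 also covers the exponential mechanism over the sets $L_m$, for any regular $L$ with all $L_m$ non-empty and any computable score of bounded sensitivity that vanishes at $x=0$. The score may be arbitrarily hard to compute.

### 3.3 Real Outputs

DiPWhile+ programs may output real variables and use them as means. Allowing both extends our result to densities.

**Corollary 4.** *Fix $m$ and $k$, and put $b=1+\epsilon+\epsilon\|x\|_1$. Let $f(\epsilon,x,y)$ be computable, and a probability density in $y\in\mathbb R^k$. Suppose that, for some positive rationals $a$ and $C$,*
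$$e^{-C(b+\epsilon\|y\|_1)}\le\epsilon^{-k}f(\epsilon,x,y)\le e^{Cb-a\epsilon\|y\|_1}.$$
*Then $f$ is the output density of a terminating Laplace comparison program with $7+k$ real variables, $k$ of which may be used as means and as outputs.*

*Proof.* Sample $y_1,\dots,y_k$ from $\mathsf{Noise}(a\epsilon,0)$. Accept them with probability $\frac12\epsilon^{-k}f(\epsilon,x,y)\,e^{-Cb+a\epsilon\|y\|_1}$, and otherwise start again. This probability lies between $\frac12e^{-2Cb-C\epsilon\|y\|_1}$ and $\frac12$. Theorem 1 therefore implements the acceptance test, on the input $(x,y)$. The accepted vector has density $f$. ∎

## 4 Deciding Accuracy and Other Properties

Fix the alphabet and the noise family. A property of mechanisms is *decidable* if an algorithm, given a terminating comparison program, determines whether its output distribution has the property. The algorithm need not halt on other programs, so it is not being asked to check termination.

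**Theorem 5.** *A property is decidable if and only if, for implementable mechanisms, it depends only on the support and can be decided from a finite automaton for the support.*

*Proof.* The condition is sufficient, because Theorem 1 computes the support from the program.

Conversely, suppose that a decidable property distinguishes two implementable mechanisms $M$ and $M'$ with the same support. For $t\in[0,1]$, the mixtures $M^t=(1-t)M+tM'$ satisfy (1) with a common $L$ and $C$. By Theorem 1, a program for $M^t$ can be computed from any algorithm that approximates $t$.

Bisection now computes nested intervals $[a_j,b_j]$ of length $2^{-j}$ whose two endpoints receive different answers. Let $t^*$ be their common point. Let $t_j$ be the endpoint of the $j$th interval whose answer differs from that of $t^*$.

Given a Turing machine $T$, set $t=t_j$ if $T$ halts in exactly $j$ steps, and $t=t^*$ if it never halts. If $T$ has not halted after $j$ steps, then $t\in[a_j,b_j]$. So $t$ can be approximated uniformly in $T$. The answer for $M^t$ tells us whether $T$ halts, which is a contradiction.

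Thus the property depends only on the support. To decide it from an automaton for a support $L$, use Theorem 1 to construct a program that is uniform on each $L_m$, and run the decision procedure on that program. ∎

The proof uses only mixtures and mechanisms that ignore their input. So Theorem 5 remains true when it is restricted to mechanisms that are $\epsilon$-differentially private for every $\epsilon$.

We next show that allowing a gap does not help. Take one real input $x$, and let the correct answer be $1$ if $x\ge0$ and $0$ otherwise. The distance to disagreement of $x$, in the sense of Barthe et al. [2021], is $|x|$. A program is $(\alpha,\beta,0)$-accurate if it answers correctly with probability at least $1-\beta$ whenever $|x|>\alpha$.

Let $\Phi$ be the standard Laplace distribution function. The *Laplace threshold test* outputs $1$ with probability $\Phi(\epsilon x)$. It is $\epsilon$-differentially private and $(\alpha,\frac12e^{-\alpha\epsilon},0)$-accurate.

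**Theorem 6.** *From a Turing machine $T$ one can compute two terminating Laplace comparison programs $P$ and $P'$, each with one input and seven real variables, with the following properties. If $T$ does not halt, both have exactly the distribution of the Laplace threshold test. If $T$ halts, then for every $\epsilon>0$:*

1. *$P$ is $\epsilon$-differentially private, but it is not $(\alpha,\beta,0)$-accurate for any $\alpha\ge0$ and $\beta<1$;*
2. *$P'$ is not $(\epsilon',\delta)$-differentially private for any $\epsilon'\ge0$ and $\delta<1$.*

*Proof.* Let $\tau\in\{1,2,\dots,\infty\}$ be the halting time of $T$, and define
$$f(y)=\operatorname{sgn}(y)\min(|y|,\,2\tau-|y|),\qquad \tilde f(y)=y\cos\big(\pi\max(0,|y|-\tau)^2\big).$$
Both functions are computable uniformly in $T$, since their values on $[-j,j]$ are determined by $j$ steps of $T$. Both are bounded in absolute value by $|y|$. Hence the mechanisms that output $1$ with probabilities $\Phi(f(\epsilon x))$ and $\Phi(\tilde f(\epsilon x))$ satisfy (1) with $C=1$. Theorem 1 gives $P$ and $P'$. If $\tau=\infty$, both functions are the identity.

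Suppose that $\tau$ is finite. The functions $f$, $\ln\Phi$ and $\ln(1-\Phi)$ are $1$-Lipschitz, so $P$ is $\epsilon$-differentially private. As $x\to\infty$ we have $f(\epsilon x)\to-\infty$, and the error probability of $P$ tends to $1$.

For $P'$, consider the inputs $(\tau+\sqrt j)/\epsilon$. Consecutive ones are eventually adjacent. The probability of output $1$ tends to $1$ along even $j$ and to $0$ along odd $j$. This rules out every $\delta<1$. ∎

*Remark.* If $T$ halts, the error probability of $P$ at the single input $x=1$ tends to $1$ as $\epsilon\to\infty$. So the gap also applies to accuracy at one input, when the claim is made for all $\epsilon$.

## 5 Implementing Mechanisms Exactly

We now prove that (b) implies (c) in Theorem 1. Fix $M$, $L$ and $C$ as in (b), and put $n=4C$. We first turn the inputs into coins (Section 5.1). We then build faulty counters (Section 5.2) and an approximate sampler (Section 5.3). Finally, we cancel the errors of both (Section 5.4).

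### 5.1 Inputs as Coins

Let $\Psi(y)=\mathsf{Prob}(y+\xi>\xi')$, where $\xi'$ is an independent copy of $\xi$. This is an increasing bijection from $\mathbb R$ to $(0,1)$, and both it and its inverse are computable. Moreover,
$$\Psi(y)(1-\Psi(y))\le\mathsf{Prob}(\xi'-\xi>|y|)\le e^{-|y|^\kappa/4}. \tag{2}$$
For Laplace noise, this follows by a union bound over the events $\xi'>|y|/2$ and $\xi<-|y|/2$. For Gaussian noise it is the usual tail bound.

Comparing a sample from $\mathsf{Noise}(\epsilon,\mu)$ with a sample from $\mathsf{Noise}(\epsilon,0)$ tosses a coin of bias $\Psi(\epsilon\mu)$. A program thus has a fair coin, a *coin $0$* of bias $p_0=\Psi(\epsilon)$, and, when its index is $i$, a *coin $i$* of bias $p_i=\Psi(\epsilon x_i)$.

From now on we regard $M$ as a computable function of
$$p=(p_0,\dots,p_m)\in D_m=(\tfrac12,1)\times(0,1)^m .$$
Define
$$\theta(p)=\prod_{i=1}^m\left(\frac{p_0(1-p_0)\,p_i(1-p_i)}{m+1}\right)^{n}.$$
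By (1) and (2),
$$M_w(p)\ge\theta(p)\quad\text{for all }w\in L_m. \tag{3}$$
All errors will be measured against $\theta(p)$.

### 5.2 Counter Machines with Faults

A *counter machine* has finite control and finitely many counters over $\mathbb N$, initially zero. In one step it may toss a coin, or execute an indexing or output instruction, respecting the two phases of Definition 1. It then changes state and adds a vector with entries in $\{-1,0,1\}$ to its counters. These choices depend on its state, on the result of the instruction, and on which counters are zero. It never decrements a zero counter. We think of the outcomes of each coin as an infinite sequence drawn in advance.

In a *faulty run*, the counters may be overwritten after any step by an arbitrary vector $c$. This is a *fault*, and its *weight* is $4^{|c|}$, where $|c|$ is the sum of the entries of $c$. The control state and the index are never overwritten.

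**Lemma 7.** *From a counter machine and $n$, one can compute a comparison program with seven real variables that executes a faulty run of the machine, with the following properties.*

1. *Almost surely, the initialization and every simulated step take finite time. The faulty run can be computed from the sequence of branches taken by the program.*
2. *Apart from those used in coin tosses, all samples are independent, identically distributed, and compared only with each other.*
3. *Conditioned on the outcome sequences of the machine's coins, the expected total weight of all faults is at most $\theta(p)/32$.*

Intuitively, sampling until a stored value is exceeded moves that value forward by an exponential step, on a suitable scale. An integer can be stored as a distance made of many such steps. The program reads and rewrites this integer at every step of the machine, each time with a larger unit of length. The bound in part 3 covers the entire run, including everything that happens after a fault. The proof is in Appendix B.

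### 5.3 An Approximate Sampler

A *round* is a string of $m+2$ bits, recording one toss of each of the coins $0,\dots,m$ and one toss of the fair coin. We code finite lists of bit strings by natural numbers, using a primitive recursive bijection.

Call a pair $(e,k)$ *valid* if Turing machine $e$, on input $k$, enumerates a description of a function $G$ whose value at each $p\in D_m$ is a probability distribution on $L_m$.

**Lemma 8.** *From $L$ and $n$ one can construct a primitive recursive function $H(e,k,h)$ that returns either a word or "continue", with the following properties. Let $(e,k)$ be valid, with function $G$, and let $p\in D_m$.*

1. *Start with any list $h$, and append any infinite sequence of rounds in which the frequency of heads of each coin $i$ tends to $p_i$. Then $H(e,k,\cdot)$ returns a word after some round.*
2. *Start with the empty list, and append independent random rounds. The first word returned lies in $L_m$, and its distribution $I(p)$ satisfies $\|I(p)-G(p)\|\le\theta(p)/8$.*

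The sampler estimates $p$ until the description determines $G$ well enough on a confidence box. Part 1 allows it to recover from a corrupted list. The proof is in Appendix C.

### 5.4 Cancelling the Errors

For every index $e$, consider the following counter machine.

1. Toss the fair coin until it shows heads, adding one to the *stage* for each tail.
2. Starting from the empty list $h$, repeat the following until a word is returned: append a new round to $h$, and evaluate $H(e,k,h)$, where $k$ is the current stage.
3. Emit the word, letter by letter.

Three details of its implementation matter.

*The stage.* The stage is the sum of two dedicated counters. To copy it, the machine moves all units into one of these counters, and then moves them into the other while counting. Each move is a single step. Thus only step 1 and faults can change the stage.

*Recovery.* Every calculation in steps 2 and 3 is primitive recursive. We implement it by a LOOP program [Meyer and Ritchie 1967], which first initializes its work counters, and in which each loop counts down a counter that its body does not otherwise change. By induction on nesting, a fault-free execution of such code reaches its end from *any* control state and *any* counter contents. Passes over the input are controlled by the index, so they also end.

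*The output.* Each $L_m$ is non-empty. Fix a deterministic automaton for $L$. For each of its states, the lengths of the words accepted from that state form an ultimately periodic set. The finite control can test whether $m-i$ belongs to such a set. For this it uses the tests $i+c=m$ and the residues of $i$ and $m$, the latter found in an initial pass. Before emitting a letter, the machine checks that the output can still be completed to a word of $L_m$. If not, it substitutes a letter for which this is possible. So even a faulty run can only output a word of $L_m$, and words of $L_m$ are not altered.

Let $P_e$ be the comparison program that Lemma 7 gives for this machine. We use the following random variables and events:

- $J$ is the number of tails in step 1. Faults do not affect it, and $\mathsf{Prob}(J=\ell)=\omega_\ell$, where $\omega_\ell=2^{-\ell-1}$.
- $F$ is the event that some fault occurs.
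- $\Lambda$, the *level*, is the supremum of the stage over the run. Outside $F$, it equals $J$.

Write $\mathbf 1_w$ for the unit vector of a word $w$, and $[\cdot]$ for the indicator of an event. The bias contributed by the runs of level below $\ell$ is
$$\Delta_\ell(p)=\mathbb E\Big([\Lambda<\ell]\,\big(\mathbf 1_{\mathrm{output}}-M(p)\big)\Big).$$
This is defined provided that almost all of these runs halt.

**Lemma 9.** *The following hold for every $e$, $\ell$ and $p\in D_m$.*

1. *Almost surely, there are finitely many faults and $\Lambda$ is finite. Moreover,*
$$\mathsf{Prob}(F,\ J=\ell)+\mathsf{Prob}(F,\ \Lambda=\ell)\le\omega_\ell\,\theta(p)/8 .$$
2. *If $(e,k)$ is valid for every $k<\ell$, then $P_e$ halts almost surely on the event $\Lambda<\ell$.*

*Furthermore, there is an algorithm that, given $e$ and $\ell$, enumerates a list which is a description of $\Delta_\ell$ whenever the hypothesis of part 2 holds.*

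The proof is in Appendix D. Part 1 is the reason for weighting faults. A fault can send the machine to a high stage, and this must be much less likely than reaching that stage legitimately.

We now ask stage $\ell$ to compensate for the bias of all lower levels.

*Proof that (b) implies (c) in Theorem 1.* By Lemma 9, there is an algorithm that, given $e$ and $\ell$, enumerates a list which describes
$$G_\ell=M-\Delta_\ell/\omega_\ell \tag{4}$$
whenever $(e,k)$ is valid for all $k<\ell$. By Kleene's recursion theorem, we can compute an index $e$ such that machine $e$, on input $\ell$, enumerates this very list. Fix this $e$.

We prove by induction on $\ell$ that $(e,k)$ is valid for all $k<\ell$, and that
$$\|\Delta_\ell(p)\|\le\omega_\ell\,\theta(p)/2\quad\text{for all }m\text{ and }p\in D_m. \tag{5}$$
For $\ell=0$ this holds because $\Delta_0=0$. Assume it for $\ell$.

The vector $\Delta_\ell(p)$ vanishes outside $L_m$, and its entries sum to $0$. So $G_\ell(p)$ vanishes outside $L_m$, and its entries sum to $1$. By (3) and (5), its entries on $L_m$ are at least $\theta(p)/2$. Hence $(e,\ell)$ is valid, and $\Delta_{\ell+1}$ is defined.

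Run the machine without faults on the same coin outcomes, and call its output $w^\circ$. By Lemma 8, conditioned on $J=\ell$, the word $w^\circ$ exists almost surely and has a distribution $I_\ell$ with $\|I_\ell-G_\ell\|\le\theta/8$. Now compare the random vectors
$$[\Lambda=\ell]\,(\mathbf 1_{\mathrm{output}}-M)\qquad\text{and}\qquad[J=\ell]\,(\mathbf 1_{w^\circ}-M).$$
Their expectations are $\Delta_{\ell+1}-\Delta_\ell$ and $\omega_\ell(I_\ell-M)$. Both have norm at most $1$, and they agree outside $F$. Part 1 of Lemma 9 therefore gives
$$\big\|\Delta_{\ell+1}-\Delta_\ell-\omega_\ell(I_\ell-M)\big\|\le\omega_\ell\,\theta/8 .$$
By (4), $\Delta_\ell+\omega_\ell(I_\ell-M)=\omega_\ell(I_\ell-G_\ell)$. It follows that
$$\|\Delta_{\ell+1}\|\le\omega_\ell\,\theta/8+\omega_\ell\,\theta/8=\omega_{\ell+1}\,\theta/2,$$
which completes the induction.

Since $\Lambda$ is finite almost surely, part 2 of Lemma 9 shows that $P_e$ is terminating. By dominated convergence, $\Delta_\ell(p)$ tends to the difference between the output distribution of $P_e$ and $M(p)$. By (5), this difference is zero. Every step of the construction is effective in the given data. ∎

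## 6 Related Work

*Deciding privacy and accuracy.* The closest work is that of Barthe et al. [2020, 2021]. Their undecidability proofs use programs with exact integer counters, and their decidability results assume Bounded Assignments. Chadha et al. [2021] decide privacy for a class of automata with unbounded input streams, and Chadha et al. [2023] treat several stored variables. These automata process their input in one pass, whereas ours may reread it and compute silently. Bhusal et al. [2025] show that approximate privacy is almost decidable for loop-free Gaussian programs with finite inputs and outputs. These papers do not characterize the distributions that their languages express.

*Bernoulli factories.* Keane and O'Brien [1994] characterized the functions of an unknown bias that can be sampled exactly with unrestricted memory. Their conditions are continuity and a polynomial lower bound. Morina [2021] and Paes Leme and Schneider [2022] treat several parameters. We take two ideas from this literature: choosing a geometric stage that corrects the residue of earlier stages, and waiting until every coin has shown both faces many times. There, each stage is executed correctly. Here, the stage number and the calculation of the residue can both be corrupted, and the residue depends on the program being defined.

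Mossel and Peres [2005] showed that finite automata realize only rational functions of a bias, and pushdown automata only algebraic ones. Theorem 1 shows how much seven comparable samples add to finite control.

*Exact sampling.* Sampling by comparisons goes back to von Neumann [1951], and Flajolet et al. [2011] develop many such constructions. Balcer and Vadhan [2018] study efficient private mechanisms on finite computers. Our concern is the limit of what can be expressed, without regard to efficiency.

*Computing with unreliable parts.* Simulating counter machines with summable error probabilities is a known technique. See Soloveichik et al. [2008] and Cummings et al. [2016] for chemical reaction networks. Lemma 7 follows this pattern, and adds the weighted bound that exactness requires. Its proof uses the classical Poisson structure of record values and the prime encoding of Minsky [1967]. The bisection in Theorem 5 is the standard argument that no non-trivial property of computable reals is decidable.

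## 7 Conclusions

We have characterized the output distributions of terminating comparison programs, for Laplace and Gaussian noise and for inputs of unbounded length. Once samples may be drawn in loops, removing arithmetic loses no computable pure private mechanism with a fixed number of inputs and finitely many outputs. It also leaves nothing decidable about output distributions beyond their support.

Our programs have infinite expected running time, and we do not claim that seven variables are necessary. It would be interesting to characterize the mechanisms obtained in finite expected time, with fewer variables, or in a single pass over the input. These restrictions are the natural places to look for further decision procedures for accuracy.

## A Proof that (a) Implies (b) in Theorem 1

The following observation is used here and in Appendix D.

**Lemma 10.** *Suppose that, for each $m$, we can enumerate disjoint events $E_1,E_2,\dots$, each labelled with a word of $\Gamma^m$ or with "discard". Suppose that their probabilities are uniformly computable functions of a parameter $z\in D_m$, and sum to $1$ at every $z$. Then the vector that gives the total probability of each word is computable, uniformly in the enumeration.*

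*Proof.* The first $j$ events determine the vector up to an error of $1-\sum_{k\le j}\mathsf{Prob}(E_k)$. The partial sums and this error bound are computable, hence continuous, and the bound tends to $0$ at every $z$. Listing all tuples certified in this way gives a description. ∎

Let $M$ be the output distribution of a terminating comparison program.

*Computability.* Enumerate the finite halting paths of the program for length $m$. Up to a null set, a path that draws $N$ samples is followed exactly when these samples lie in one of a computable set of strict total orders. After multiplication by $\epsilon$, the $j$th sample is $\epsilon\mu_j+\xi_j/a_j$, where $\mu_j$ is a constant or an input. The probability of one order is therefore the integral, over a rational polyhedral cone, of a computable density with computable tail bounds. This is computable in $(\epsilon,x)$, and Lemma 10 applies.

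*The support.* An *abstract state* consists of a control state and the weak ordering of the assigned real variables. There are finitely many abstract states, say $A$. Let a sampling instruction move nondeterministically to any ordering in which the new value differs from all other stored values, whose relative order is unchanged. All other instructions act deterministically on the abstract state and the index.

Almost every execution follows an abstract path. Conversely, every finite abstract path is realized by some strict total order of its samples, obtained by inserting each new sample at a suitable position. That order has positive probability for all $\epsilon$ and $x$. Hence $M_w(\epsilon,x)>0$ if and only if some abstract path outputs $w$.

A nondeterministic two-way automaton reading $w$ can test this condition. Its head plays the role of the index, it performs the tests $i+c=m$ by looking ahead, and it treats $\mathsf{emit}\ b$ as a check of the current letter. Such automata accept regular languages, effectively [Vardi 1989]. This gives $L$.

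*The lower bound.* For $w\in L_m$, take a shortest abstract path that outputs $w$. It does not repeat a pair of an abstract state and an index. Indeed, no letter is emitted between two occurrences of a pair, so that segment could be deleted. The path therefore draws $N\le Am$ samples, and for each $i$ at most $A$ of them use $x_i$ as their mean.

On $[-1,1]$, the density of $\epsilon\mu_j+\xi_j/a_j$ is at least $\exp(-C'(1+|\epsilon\mu_j|^\kappa))$, where $C'$ depends only on the program. A strict total order that realizes the path occupies volume $2^N/N!$ in $[-1,1]^N$. Hence, for a suitable $C$,
$$M_w(\epsilon,x)\ \ge\ \frac1{N!}\exp\Big(-C'\sum_{j=1}^N\big(1+|\epsilon\mu_j|^\kappa\big)\Big)\ \ge\ e^{-C\,\mathrm{cost}(\epsilon,x)}.\qquad∎$$

## B Proof of Lemma 7

The seven variables are $U,U',X,X',Y,Q,Z$. Coin tosses use $Q$ and $Z$, at times when their contents are not needed. All other samples come from $\mathsf{Noise}(\epsilon,0)$.

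*Steps and strides.* We identify a value $r$ with its *height* $-\ln\mathsf{Prob}(\xi/\epsilon>r)$. This preserves order, and the height of a fresh sample is exponential with mean $1$. The assignment $r\gets0$ is implemented by a flag in the finite control, which makes $r$ smaller than every sample. Define two routines:

- $\mathsf{step}(r)$: sample $Z$ until $r<Z$, and then set $r\gets Z$.
- $\mathsf{stride}_j(r,U)$: set $Q\gets0$. Then repeat the following until $U<Q$: call $\mathsf{step}(Q)$ once and $\mathsf{step}(r)$ $j$ times.

By memorylessness, each step adds an independent exponential variable of mean $1$. The number $\nu$ of iterations in a stride is thus $1$ plus a Poisson variable of mean $U$. Put $u=U+1$. The increment $B$ made by $\mathsf{stride}_1$ satisfies
$$\mathbb EB=u,\qquad\operatorname{Var}B=\mathbb E\nu+\operatorname{Var}\nu\le2u. \tag{6}$$
We call $B$ a *stride of unit $U$*.

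*Enlarging the unit.* Assign a distinct prime, at least $17$, to each counter, and let $K$ be the product of these primes. Put $\lambda=(32K)^2$. To compute a new unit, set $U'\gets0$ and call $\mathsf{stride}_\lambda(U',U)$.

Given $\nu$, the value $U'$ has the Gamma distribution with shape $\lambda\nu$. So $\mathbb E(1/U'\mid\nu)=1/(\lambda\nu-1)\le2/(\lambda\nu)$. Also $\mathbb E(1/\nu)=(1-e^{-U})/U\le2/u$. Writing $u'=U'+1$ and applying Jensen's inequality, we get
$$\mathbb E\big(1/\sqrt{u'}\mid u\big)\le\frac{2}{\sqrt{\lambda u}}=\frac1{16K\sqrt u}. \tag{7}$$
The routine $\mathsf{grow}$ computes a new unit and sets $U\gets U'$.

*Representing the counters.* A positive integer $N$ represents the vector $c$ of multiplicities of the chosen primes in $N$. Note that $4^{|c|}\le\sqrt N$. The program stores $N$ by making $X$ a sum of $2N-1$ independent strides of unit $U$. It keeps $N\bmod K$ in its finite control, which tells it which counters are zero.

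A step of the machine multiplies $N$ by a positive rational $\varphi\le K$ whose denominator divides $K$. The program performs the coin toss, indexing or output instruction of that step itself. It then executes the following *sweep*.

1. Compute a new unit $U'$. Set $Y\gets0$ and $X'\gets0$.
2. For $j=1,2,\dots$, do the following. Add two strides of unit $U$ to $Y$. Add strides of unit $U'$ to $X'$ until $2\lceil\varphi j\rceil-1$ have been added in total. Leave the loop if $X<Y$.
3. Set $U\gets U'$ and $X\gets X'$.

For $j\ge2$, the number of strides added to $X'$ in iteration $j$ is bounded and depends only on $j\bmod K$. So finite control suffices, and it can also maintain $\lceil\varphi j\rceil\bmod K$.

Let $\hat N$ be the number of iterations. The new stored integer is $N'=\lceil\varphi\hat N\rceil$, and $1\le N'\le K\hat N$. If $\hat N=N$, the step has been simulated correctly. Otherwise we count a fault, and its weight is at most $\sqrt{K\hat N}$. Both $\hat N$ and $N'$ can be read off from the branches taken.

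*One sweep.* Condition on the outcome sequences of the machine's coins, and on all units and all integers stored or read before this sweep. Then $X$ is still a sum of $2N-1$ independent strides of unit $U$. This is because the sizes of those strides influenced neither their number nor any of the conditioned quantities.

Let $S_j$ be the sum of the first $j$ strides of $Y$, continued indefinitely. Then $\hat N=N$ if and only if $S_{2N-2}\le X<S_{2N}$. Both $X-S_{2N-2}$ and $S_{2N}-X$ have mean $u$, and by (6) both have variance at most $8Nu$. Chebyshev's inequality gives
$$\mathsf{Prob}(\hat N\ne N)\le16N/u. \tag{8}$$

Next, since $u\ge1$,
$$\mathbb E\min(B,u)=u-\tfrac12\mathbb E|B-u|\ge u-\sqrt{u/2}\ge u/4 .$$
Truncate each stride of $Y$ at $u$. The truncated sums need at least $\hat N$ terms to exceed $X$, and when they first do so they are at most $X+u$. Wald's identity, applied conditionally on $X$, gives
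$$\mathbb E\hat N\le\frac4u\,(\mathbb EX+u)=8N. \tag{9}$$

By (8), (9) and the Cauchy–Schwarz inequality, the expected fault weight of this sweep is at most
$$\sqrt{16N/u}\cdot\sqrt{8KN}\le12\sqrt K\,N/\sqrt u. \tag{10}$$
Under our conditioning, $\hat N$ and $u'$ are independent. Hence (7) and (9) give
$$\mathbb E\big(N'/\sqrt{u'}\big)\le\frac{8KN}{16K\sqrt u}=\tfrac12\,N/\sqrt u. \tag{11}$$
Neither estimate assumes that earlier sweeps were correct.

*The whole run.* The program begins by sampling $U$ and calling $\mathsf{grow}$ a total of $R+1$ times. Here $R$ is a random number, specified below, that is independent of the machine's coins and of the samples that determine the units. The program then stores $N=1$.

Summing (10) over all sweeps with the help of (11), and then using (7), we find that the expected total weight, given $R$ and the machine's coins, is at most
$$24\sqrt K\,(16K)^{-R-1}\le2^{-R}.$$
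It remains to arrange that $\mathbb E2^{-R}\le\theta(p)/32$. The $R$ calls consist of five calls, followed by $n$ independent repetitions of the two tasks below. Their coin tosses are separate from those of the machine.

First, for each $i=1,\dots,m$, each of the coins $0$ and $i$, and each face of that coin, repeatedly call $\mathsf{grow}$ and toss the coin until that face appears. If the face has probability $q$, the number $R_1$ of calls satisfies $\mathbb E2^{-R_1}=q/(1+q)\le q$. So this task contributes a factor of at most $\prod_{i=1}^m p_0(1-p_0)p_i(1-p_i)$.

Second, set $X\gets0$ and call $\mathsf{step}(X)$ once for each $i$, so that $X$ has the Gamma distribution with shape $m$. Then, twice for each $i$, set $Y\gets0$ and repeatedly call $\mathsf{grow}$ and $\mathsf{step}(Y)$ until $X<Y$. Given $X$, the total number $R_2$ of these calls is $2m$ plus a Poisson variable of mean $2mX$. Thus
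$$\mathbb E2^{-R_2}\le\mathbb Ee^{-mX}=(m+1)^{-m}.$$

Multiplying these factors proves part 3. Every loop within the initialization or a sweep ends almost surely, so parts 1 and 2 hold by construction. ∎

## C Proof of Lemma 8

We first define $H(e,k,h)$. If $h$ is empty or its last string has fewer than three bits, return "continue". Otherwise, let $m+2$ be the length of the last string, and ignore all strings of other lengths. Return "continue" unless the number of remaining strings is $s^4$ for an integer $s\ge32nm(m+1)$.

Let $\hat p$ be the vector of observed frequencies of heads for the coins $0,\dots,m$. Let $\hat B$ be the closed box of radius $1/s$ around $\hat p$. Run machine $e$ on input $k$ for $s$ steps. Search for a tuple $(m,B,g,\delta)$ that it has listed, and a distribution $g'$ on $L_m$ whose probabilities are multiples of $2^{-s}$, such that
$$\hat B\subseteq B\subseteq D_m\qquad\text{and}\qquad\delta+\|g-g'\|\le\tfrac1{16}\min_{\hat B}\theta. \tag{12}$$
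If there is no such pair, return "continue". Otherwise take the first pair, and use the last $s$ fair bits to return a word with distribution $g'$.

The minimum in (12) is attained at a corner of $\hat B$, and all searches are bounded. So $H$ is primitive recursive.

*Part 1.* The initial list has a vanishing effect on $\hat p$, so the boxes $\hat B$ shrink to $p$. The description contains a tuple with $p$ in the interior of $B$ and $\delta\le\theta(p)/64$. For large $s$, this tuple has been listed and $\hat B\subseteq B$. Rounding $G(p)$ gives a distribution $g'$ with $\|g-g'\|\le\delta+2^{-s}$. Hence (12) holds for all large $s$.

*Part 2.* By part 1 and the strong law of large numbers, a word is returned almost surely. The stopping time and $g'$ are independent of the fair bits, so $I(p)=\mathbb Eg'$. If $p\in\hat B$ when the sampler stops, then $\|g'-G(p)\|\le\theta(p)/16$ by (12). In any case, $\|g'-G(p)\|\le1$. It therefore suffices to show that the sampler stops with $p\notin\hat B$ with probability at most $\theta(p)/16$.

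Fix $s$. By Hoeffding's inequality,
$$\mathsf{Prob}(p\notin\hat B)\le2(m+1)e^{-2s^2}.$$
If the sampler stops at $s$, then $\hat B\subseteq(0,1)^{m+1}$. So every coin has shown each face more than $s^3\ge2nm$ times. By a union bound over the positions of $2nm$ heads and $2nm$ tails for each coin, this has probability at most
$$\prod_{i=0}^m\big(s^8p_i(1-p_i)\big)^{2nm}\le\big(s^{d}(m+1)^{nm}\theta(p)\big)^2,\qquad d=8nm(m+1).$$

The probability that both events occur is at most the geometric mean of the two bounds, which is at most
$$\theta(p)\,\sqrt{2m+2}\;(m+1)^{nm}\,s^d\,e^{-s^2}.$$
Since $s\ge4d$, we have $s^d\le e^{s^2/4}$ and $\sqrt{2m+2}\,(m+1)^{nm}\le e^d\le e^{s^2/4}$. The sum over $s\ge4d\ge64$ is therefore at most $\theta(p)\sum_{s\ge64}e^{-s^2/2}\le\theta(p)/16$. ∎

## D Proof of Lemma 9

*Part 1.* Let $W$ be the total weight of all faults, and put $\eta=\theta(p)/32$. Lemma 7 gives $\mathbb E(W\mid J)\le\eta$. Each fault has weight at least $1$. So there are almost surely finitely many faults, and $\mathsf{Prob}(F,\ J=\ell)\le\eta\,\omega_\ell$.

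Immediately after a fault, the stage is at most $\log_4W$. Apart from faults, the stage changes only through the $J$ increments of step 1. Hence $\Lambda\le J+\log_4W$ on $F$, and $\Lambda$ is finite almost surely. By Markov's inequality,
$$\mathsf{Prob}(F,\ \Lambda\ge\ell\mid J=j)\le\eta\,4^{-\max(0,\,\ell-j)}.$$
Summing over $j$ gives
$$\mathsf{Prob}(F,\ \Lambda\ge\ell)\le\eta\sum_{j\ge\ell}\omega_j+\eta\sum_{j<\ell}\omega_j4^{j-\ell}\le2\eta\,\omega_\ell+\eta\,\omega_\ell .$$
The two probabilities in the statement thus sum to at most $4\eta\,\omega_\ell=\omega_\ell\,\theta(p)/8$.

*Part 2.* Almost surely, all of the following hold: the initialization and every simulated step take finite time; there are finitely many faults; $J$ is finite; and the outcome sequence of each coin $i$ has limiting frequency $p_i$. Consider such a run with $\Lambda<\ell$, and suppose that it does not halt.

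After the last fault, the machine runs correctly from some configuration. By the recovery property, it cannot remain forever in one calculation, in one pass, or in step 3. So it reaches the start of an iteration of step 2, with some list $h$ and some stage $k<\ell$. From then on it appends correct rounds and evaluates $H(e,k,\cdot)$ correctly.

Discarding finitely many outcomes of a coin does not change its limiting frequency. Since $(e,k)$ is valid, part 1 of Lemma 8 shows that a word is eventually returned. The machine then executes step 3 and halts, which is a contradiction.

*The description of $\Delta_\ell$.* Stop an execution of $P_e$ as soon as it halts or its stage becomes at least $\ell$. By part 1 of Lemma 7, we can enumerate, for each $m$, the finite sequences of branches at which this first happens. Label a sequence with "discard" if the stage has become at least $\ell$, and with its output otherwise. Under the hypothesis of part 2, these disjoint events have total probability $1$ at every $p\in D_m$.

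By part 2 of Lemma 7, all orders of the samples drawn outside coin tosses are equally likely. The probability of each sequence is therefore a computable rational number times a monomial in the $p_i$ and $1-p_i$. Lemma 10 now gives a description of the vector $v$ with entries
$$v_w(p)=\mathsf{Prob}(\Lambda<\ell,\ \mathrm{output}=w).$$
Finally, $\Delta_\ell=v-\big(\sum_wv_w\big)M$. This procedure can be run on every pair $(e,\ell)$, and it enumerates a description whenever the hypothesis of part 2 holds. ∎
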